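# Inequivalence of Pasts for the Logistic Map and Other Chaotic Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The history and generator definitions of an ε-machine agree for processes with finitely many causal states. We ask whether the chaotic maps to which ε-machines were first applied produce such processes. For a real polynomial with an ergodic, absolutely continuous invariant measure of positive Lyapunov exponent, there are only two cases. A Chebyshev polynomial has one causal state. For any other polynomial, no two pasts outside a null set are equivalent. The states then form a set of dimension exactly one in total variation. Every $N$-state generator ε-machine misses the process by a relative entropy rate of at least $N^{-2-o(1)}$, and no finite hidden Markov model generates it. This applies to every logistic map $rx(1-x)$ with $0<r<4$ that has an absolutely continuous invariant probability measure.

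MSC codes: 37A50, 37B10, 37E05, 37F10.

## I. Introduction

Let $\mathcal P=(X_t)_{t\in\mathbb Z}$ be a stationary process on a finite alphabet. Its history ε-machine compresses the past by identifying two pasts $y,y'$ whenever they predict the same future:

$$
y\sim y'\iff \mathbf P(\,\cdot\mid y)=\mathbf P(\,\cdot\mid y'). \tag{1}
$$

Travers and Crutchfield [1] call $\mathcal P$ *finitely characterized* when finitely many classes have total probability one. They prove that the ergodic processes of this kind are exactly the outputs of finite generator ε-machines.

Each example in [1] starts from a hidden Markov model. The subject began, however, with the itineraries of the logistic map [2]. This raises the question of when those itineraries are finitely characterized and, more generally, how much compression (1) achieves for them.

The comparison in [1] between ε-machines and Krieger covers suggests where to look. At a Misiurewicz parameter, where the critical point is strictly preperiodic, the allowed sequences form a sofic shift. The Krieger cover is therefore finite, and one might expect the ε-machine to be finite as well.

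We show that (1) achieves no compression at all, at these parameters or at any other chaotic parameter below $4$. The law of the future determines every symbol of the past. The same holds for all chaotic real polynomials other than Chebyshev polynomials.

The reason is that the quantile function of a causal state extends to an entire function. This function can be factored through the polynomial infinitely many times, and the successive factors record the past. We prove that the factorization is unique.

We also measure the resulting machine. Describing its state to accuracy $\delta$ takes $\delta^{-1+o(1)}$ representatives. The exponent depends on neither the polynomial nor the entropy of the process.

## II. Related Work

This section identifies the closest earlier results and the ideas we borrow. The proofs can be read without it.

### A. Machines for interval maps

Crutchfield and Young [2] reconstructed machines for the logistic family numerically and at finite resolution. Grassberger [3] gives a critical account of those estimates. Exact finite machines are known for piecewise linear maps, such as a four-state machine for a Misiurewicz tent map [4].

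A nonsofic support rules out a finite machine. This topological obstruction says nothing at Misiurewicz parameters. Nor does it exclude countable machines, since the symbolic dynamics of an interval map has a countable Markov diagram [5].

### B. Affine structures and scaling functions

Ledrappier [6] described the conditional densities of absolutely continuous measures along backward orbits. Entire functions attached to backward orbits generalize Poincaré's linearizers and underlie the laminations of Lyubich and Minsky [7]. Appendix B is a self-contained version of these two constructions. The dependence of predictions on the past is closely related to Sullivan's scaling function [8].

Two rigidity results are particularly close to ours. Ji and Xie [9] prove that a nonexceptional rational map has no infinite linear conformal expanding repeller. Results of this kind distinguish the affine structures of periodic orbits, and so offer a route to excluding finite machines.

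Bárány, Kolossváry and Troscheit [10] study the functions we call $\tau_y$ for finite analytic iterated function systems. They separate all pasts for generic systems and for systems satisfying an explicit inequality.

We need separation for a given polynomial, with critical points and only nonuniform expansion. Our proof uses Picard's classical method for equations $P(\psi)=Q(\xi)$ in entire functions, for which see Pakovich [11].

### C. Dimensions of state sets

Dimension has been proposed as a measure of complexity for infinite ε-machines, and has been bounded and estimated for finite hidden Markov models [12, 13]. The processes treated here lie outside that class.

Our dimension argument uses the relation between entropy and dimension due to Ledrappier and Young [14]. As in Ledrappier's work on Weierstrass graphs [15], it also uses the absolute continuity of the point at which a projection is taken. An elementary argument about zeros of analytic functions takes the place of a projection theorem.

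## III. Definitions

### A. History and generator ε-machines

For a past $y=\ldots y_{-2}y_{-1}$, write $y^n=y_{-n}\ldots y_{-1}$. Following [1], call $y$ *regular* if $\mathbb P(y^n)>0$ for all $n$ and

$$
\mathbf P(v\mid y)=\lim_{n\to\infty}\mathbb P(v\mid y^n)
$$

exists for every word $v$. The *causal states* are the classes of regular pasts under (1). We identify each state with its law on futures, and measure distances in total variation, $\|P-Q\|=\sup_A|P(A)-Q(A)|$.

A *generator ε-machine* is a finite, irreducible, edge-emitting hidden Markov model with two further properties. The current state and the emitted symbol determine the next state (*unifilarity*), and distinct states $\sigma$ have distinct output laws $\mathbf P_\sigma$.

### B. Itinerary processes

**Definition 1.** A *chaotic polynomial* is a real polynomial $f$ of degree $d\ge2$, together with an ergodic invariant probability measure $\mu=\rho(x)\,dx$ on $\mathbb R$ such that

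$$
\chi=\int\log|f'|\,d\mu>0.
$$

It is *Chebyshev* if $f$ is conjugate by a complex affine map to $\pm T_d$, where $T_d(\cos\theta)=\cos d\theta$.

The support of $\mu$ is compact, because large points escape to infinity. Let $\Omega$ be the space of orbits $(x_t)_{t\in\mathbb Z}$ in this support. We give it the stationary ergodic measure $\mathbb P$ under which each $x_t$ has law $\mu$.

The *laps* of $f$ are the components of $\{x\in\mathbb R:f'(x)\ne0\}$. The *itinerary process* records the lap $X_t$ containing $x_t$. For the logistic map this is the usual binary coding. Almost every orbit is determined by $x_0$ and its symbolic past $y$, so we also write it as $(y,x_0)$.

For a word $w$ of length $n$, let $I_w$ be the set of points whose itinerary begins with $w$. If nonempty, it is a component of $\{(f^n)'\ne0\}$. Let $g_w:f^n(I_w)\to I_w$ be the inverse of $f^n$, and let $\lambda_w$ be the image under $f^n$ of the uniform law on $I_w$. Finally, let $\nu_y$ be the conditional law of $x_0$ given $y$, and put

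$$
a_n=g_{y^n}'(x_0)=1/(f^n)'(x_{-n}).
$$

Appendix A verifies the following facts.

- **(F1)** For $y,y'$ in a set of regular pasts of full measure, $\mathbf P(v\mid y)=\nu_y(I_v)$ and $\|\mathbf P(\cdot\mid y)-\mathbf P(\cdot\mid y')\|=\|\nu_y-\nu_{y'}\|$.
- **(F2)** Almost surely, $|a_n|=e^{-\chi n+o(n)}$ and $\mathbb P(y^n\mid x_0)=e^{-\chi n+o(n)}$.

### C. Towers and charts

**Definition 2.** A *tower* is a sequence $(\psi_m)_{m\ge0}$ of nonconstant entire functions with $f\circ\psi_{m+1}=\psi_m$. A *chart for the past $y$* is a real analytic function $\varphi$ on an open interval $B$ such that, for some tower,

$$
\psi_0\circ\varphi=\mathrm{id}_B,\qquad \psi_m(\varphi(B))\subset I_{y_{-m}}\quad(m\ge1).
$$

Appendix B shows that almost every past has the following properties.

- **(F3)** The law $\nu_y$ is carried by an open interval $J_y$, on which it has a positive analytic density $p_y$. Its distribution function $\Phi_y$ is a chart for $y$ on $J_y$.
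- **(F4)** We have $|I_{y^n}|=e^{-\chi n+o(n)}$ and $\|\nu_y-\lambda_{y^n}\|\le e^{-\chi n+o(n)}$. Each $g_{y^n}$ is defined on $J_y$, and $g_{y^n}'\to0$ uniformly on compact subsets of $J_y$.

Fix a Borel set $G$ of pasts, of full measure, on which (F1), (F3) and (F4) hold. For $y\in G$, put $\tau_y=p_y'/p_y$.

Observing a further word $w$ conditions $\nu_y$ on $I_w$ and pushes the result forward by $f^{|w|}$. Along almost every orbit, therefore, $p_{yw}$ is proportional to $|g_w'|\,p_y\circ g_w$, and

$$
\tau_{yw}=g_w'\cdot(\tau_y\circ g_w)+g_w''/g_w'. \tag{2}
$$

### D. Examples

**Example 1. Chebyshev polynomials.** Every invariant probability measure of $\pm T_d$ lives on $[-1,1]$. For a Chebyshev chaotic polynomial, the corresponding segment contains infinitely many real points, so the conjugacy is real. The arcsine law is ergodic and equivalent to length on the segment, so it equals $\mu$. The itinerary is then independent and uniform on $d$ symbols, and there is one causal state.

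For $f(x)=4x(1-x)$, the functions $\psi_m(z)=\sin^2(\pi(z+j)/2^{m+1})$ form a tower for each integer $j$. All these towers have the same base $\psi_0$.

**Example 2. Band merging.** Take $f(x)=rx(1-x)$ at the Misiurewicz parameter $r\approx3.6786$, where two chaotic bands merge. Every second symbol is $1$ and the others are unconstrained. The support is thus that of the Noisy Period-2 process, whose ε-machine has two states [1, Example 3]. By Theorem 1 below, the logistic process has uncountably many.

## IV. Inequivalence

Throughout this section, $(f,\mu)$ is a chaotic polynomial that is not Chebyshev, and $\mathcal P$ is its itinerary process. We first determine the history machine and its dimension. We then show what these imply for finite generators.

Note that $f$ is not conjugate to $z^d$ either. Its invariant measures would then live on a circle and its center, which together contain at most three real points.

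### A. Distinct pasts are distinct states

**Theorem 1.** *No two distinct pasts in $G$ are equivalent. In particular, every causal state of $\mathcal P$ has probability zero.*

The main step is to show that the nonuniqueness of towers in Example 1 cannot occur.

**Lemma 1.** *If $(\psi_m)$ and $(\xi_m)$ are towers with $\psi_0=\xi_0$, then $\psi_m=\xi_m$ for all $m$.*

*Proof.* Suppose not. After shifting indices, we may assume $\psi_0=\xi_0$ and $\psi_1\ne\xi_1$. After a complex affine conjugacy, we may assume $f(X)=X^d+O(X^{d-2})$.

The polynomial $f^m(X)-f^m(Y)$ vanishes on $(\psi_m,\xi_m)$. Entire functions form an integral domain, so some irreducible factor also vanishes there. Let $C_m$ be the curve it defines, and let $e_m$ be its degree. The map $(f,f)$ sends infinitely many points of $C_{m+1}$ into $C_m$, and hence sends all of $C_{m+1}$ into $C_m$.

The leading form of the factor divides $X^{d^m}-Y^{d^m}$, which has no repeated factor. So $C_m$ has $e_m$ distinct points at infinity, and its normalization is a compact Riemann surface with at least $e_m$ punctures. The nonconstant map $(\psi_m,\xi_m)$ lifts to this normalization. By uniformization and Liouville's theorem, the normalization is $\mathbb C$ or $\mathbb C^*$. Hence $e_m\le2$.

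*Case (i): every $C_m$ is a line.* Write it as $Y=\zeta_mX+b_m$, with $\zeta_m\neq 0$, $\zeta_0=1$ and $b_0=0$. Then

$$
f(\zeta_{m+1}X+b_{m+1})=\zeta_mf(X)+b_m.
$$

The coefficient of $X^{d-1}$ gives $b_{m+1}=0$, and that of $X^d$ gives $\zeta_{m+1}^d=\zeta_m$. Since $\zeta_1\ne1$, the least $i$ with $\zeta_m^{d^i}=1$ is $m$. The $\zeta_m$ are therefore pairwise distinct.

Since $f\ne X^d$, it has a nonzero coefficient of some degree $j<d$. This gives $\zeta_{m+1}^j=\zeta_m$, and so $\zeta_{m+1}^{d-j}=1$ for all $m$. That equation has only finitely many solutions, a contradiction.

*Case (ii): some $C_m$ is a conic.* Its equation has the form

$$
(Y-\zeta X-b)(Y-\zeta'X-b')=\kappa,\qquad \zeta\ne\zeta',\quad\kappa\ne0.
$$

A suitable multiple $t$ of the first factor identifies $C_m$ with $\mathbb C^*$ so that $X=A_m((t+t^{-1})/2)$, where $A_m$ is invertible and affine.

The pullback of $t$ to $C_{m+1}$ is a nonconstant regular function without zeros. Hence $C_{m+1}$ is also a conic, and in its coordinate the pullback is a monomial $ct^j$. Thus

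$$
f\circ A_{m+1}\Big(\frac{t+t^{-1}}2\Big)=A_m\Big(\frac{ct^j+c^{-1}t^{-j}}2\Big).
$$

Comparing degrees gives $|j|=d$, and symmetry under $t\mapsto1/t$ gives $c=\pm1$. For all large $m$, it follows that

$$
f=A_m\circ(\pm T_d)\circ A_{m+1}^{-1},\qquad f^2=A_m\circ(\pm T_{d^2})\circ A_{m+2}^{-1}.
$$

Because $d^2\ge4$, the finite critical values of $T_{d^2}$ are exactly $\pm1$. So $A_m(\{-1,1\})$ is the set of finite critical values of $f^2$, which does not depend on $m$. Hence $A_{m+1}(X)=A_m(\pm X)$, and $f$ is conjugate to $\pm T_d$. This is again a contradiction. ∎

**Lemma 2.** *Let $\varphi$ and $\tilde\varphi$ be charts for $y$ and $\tilde y$. If $\tilde\varphi=a\varphi+b$ on some open interval, then $y=\tilde y$.*

*Proof.* Let $(\psi_m)$ and $(\tilde\psi_m)$ be the corresponding towers. Charts are injective, so $a\ne0$. The identity $\tilde\psi_0(az+b)=\psi_0(z)$ holds on an interval, hence everywhere. Lemma 1 gives $\tilde\psi_m(az+b)=\psi_m(z)$ for all $m$. Evaluating at $z=\varphi(x)$ shows that the laps $y_{-m}$ and $\tilde y_{-m}$ intersect, so they are equal. ∎

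*Proof (Theorem 1).* If $y,y'\in G$ are equivalent, then $\Phi_y=\Phi_{y'}$ by (F1). By (F3) and Lemma 2, $y=y'$. A single past in $G$ has probability $\lim_n\mu(I_{y^n})$, which is zero by (F4). ∎

For the logistic maps $f_r(x)=rx(1-x)$, $0<r\le4$, we use three published facts.

1. An absolutely continuous invariant probability measure of $f_r$ is ergodic and has positive Lyapunov exponent [16, 17].
2. Such a measure exists at every Misiurewicz parameter [18], and on a set of parameters of positive length [19].
3. For almost every $r$, either such a measure exists or a periodic orbit attracts almost every point of $[0,1]$ [20].

**Corollary 1.** *The theorems of this section apply to every $f_r$ with $0<r<4$ that has an absolutely continuous invariant probability measure. For almost every $r$, the itinerary process of the physical measure is finitely characterized if and only if it is periodic.*

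*Proof.* The map $f_r$ is conjugate to $z^2+r/2-r^2/4$. It is Chebyshev only when the constant term is $-2$, which for $r>0$ means $r=4$. Now apply facts 1 and 3. ∎

### B. The states form a set of dimension one

For $0<q<1$, let $N_q(\delta)$ be the least number of total variation balls of radius $\delta$ whose union contains the causal state with probability at least $q$.

**Theorem 2.** *For every $q\in(0,1)$,*

$$
\lim_{\delta\to0}\frac{\log N_q(\delta)}{\log(1/\delta)}=1.
$$

*Moreover, the causal state lies almost surely in a set of Hausdorff dimension one, and every set of smaller dimension has probability zero.*

We prove the lower bound locally. For a nondegenerate compact interval $B$ and a positive integer $M$, let $D(B,M)$ consist of those $y\in G$ for which $B\subset J_y$ and

$$
p_y\ge1/M,\qquad |p_y^{(j)}|\le M^{j+1}j!\quad\text{on }B,\text{ for all }j\ge0.
$$

Countably many of these Borel sets cover $G$.

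**Lemma 3.** *If a Borel set $E\subset D(B,M)$ has positive probability, then $\{p_y|_B:y\in E\}$ has Hausdorff dimension at least one in $L^1(B)$.*

*Proof.* Suppose the dimension is $s<1$. We show that the two numbers $x_0$ and $\tau_y(x_0)$ would then determine the past, and that this forces $s\ge1$.

*Step 1: almost every $\tau_y$ locally belongs to a small family.* By Claim 5 in Appendix C, the map $p_y\mapsto\tau_y$ on $D(B,M)$ is Hölder from $L^1(B)$ to $C^j(B)$, with any exponent below one. So $\mathcal F=\{\tau_y|_B:y\in E\}$ has dimension at most $s$ in every $C^j$ norm.

For each word $w$ and each rational compact interval $B'\subset f^{|w|}(B\cap I_w)$, let $\mathcal F_{w,B'}$ be the image of $\mathcal F$ under (2), restricted to $B'$. That map is Lipschitz in every $C^j$ norm, so these countably many families also have dimension at most $s$.

The event $\{y\in E,\ x_0\in\operatorname{int}B\}$ has positive probability. By ergodicity, it almost surely occurred at some earlier time. Hence there is a Borel set $\Omega_1$ of full measure on which $y\in G$ and, for some $(w,B')$,

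$$
x_0\in\operatorname{int}B',\qquad B'\subset J_y,\qquad \tau_y|_{B'}\in\mathcal F_{w,B'}. \tag{3}
$$

*Step 2: one value of $\tau_y$ determines $y$.* For fixed $y\in G$, put

$$
Z_y=\{x\in J_y:\ \tau_y(x)=\tau_{y'}(x)\text{ for some }(y',x)\in\Omega_1,\ y'\ne y\}.
$$

Take such $x$ and $y'$, with data $(w,B')$ from (3). If $\tau_y-\tau_{y'}$ vanished identically near $x$, then $\Phi_{y'}$ would be an affine function of $\Phi_y$ there, contrary to Lemma 2. So $x$ is a simple zero of $(\tau_y-\tau_{y'})^{(j)}$ for some $j\ge0$. Choose a rational interval $B''\subset B'\cap J_y$ containing $x$, and an integer $\ell$, such that $|(\tau_y-\tau_{y'})^{(j+1)}|\ge1/\ell$ on $B''$.

Fix the data $(w,B',B'',j,\ell)$. If $\tau,\tilde\tau\in\mathcal F_{w,B'}$ produce zeros $x,\tilde x$ with these data, then

$$
|x-\tilde x|/\ell\le|(\tau_y-\tau)^{(j)}(\tilde x)|=|(\tilde\tau-\tau)^{(j)}(\tilde x)|\le\|\tilde\tau-\tau\|_{C^j(B')}.
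$$

Thus $Z_y$ is a countable union of Lipschitz images of sets of dimension at most $s$. Since $s<1$, it has length zero, and so $\nu_y(Z_y)=0$.

The set $\{(y,x):x\in Z_y\}$ is a projection of a Borel set, hence universally measurable. By Fubini's theorem it is null. Put $u_0=\tau_y(x_0)$, and let $u_t$ be the same quantity at time $t$. We have shown that $(y,x_0)\mapsto(x_0,u_0)$ is injective on a Borel set $\Omega_0\subset\Omega_1$ of full measure.

*Step 3: counting pasts.* Fix a small $\varepsilon>0$. By Lusin's theorem, there is a compact $\Lambda\subset\Omega_0$ of probability greater than $1-\varepsilon$ on which $(x_0,u_0,X_{-1})$ is continuous. The sets $\Lambda\cap\{X_{-1}=a\}$ have disjoint compact images under $(x_0,u_0)$. Choose $\eta>0$ smaller than the distances between these images.

Call $m\ge0$ *bad* for an orbit if the orbit, viewed from time $-m$, is outside $\Lambda$. By the ergodic theorem and (F2), there are $n_0$ and a set $W\subset\Omega_0$ of positive probability on which (2) holds at all times and, for every $n\ge n_0$:

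1. at most $2\varepsilon n$ of the times $m<n$ are bad;
2. $|a_m|\ge e^{-(\chi+\varepsilon)n}$ for all $m\le n$;
3. $\mathbb P(y^n\mid x_0)\le e^{-(\chi-\varepsilon)n}$.

Fix a typical $x$ with $\mathbb P(W\mid x_0=x)>0$, and an interval $U$ of length $\eta e^{-(\chi+\varepsilon)n}$. Consider two orbits in $W$ with $x_0=x$ and $u_0\in U$. Suppose their last $m$ symbols agree, where $m<n$. Then they have the same $x_{-m}$, and (2) gives

$$
|u_{-m}-u'_{-m}|=|u_0-u_0'|/|a_m|\le\eta.
$$

If $m$ is bad for neither orbit, their symbols $X_{-m-1}$ also agree.

Among these orbits, the word $y^n$ is therefore determined by the set of bad times $m<n$ and the symbols $X_{-m-1}$ at those times. The number of possible words is at most $\sum_{i\le2\varepsilon n}\binom ni d^i\le e^{\kappa n}$, where $\kappa\to0$ as $\varepsilon\to0$. Consequently,

$$
\mathbb P(W,\ u_0\in U\mid x_0=x)\le e^{-(\chi-\varepsilon-\kappa)n}.
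$$

By (3), the possible values of $u_0$ at the point $x$ form a set of dimension at most $s$. The mass distribution principle now gives $s\ge(\chi-\varepsilon-\kappa)/(\chi+\varepsilon)$. Letting $\varepsilon\to0$ contradicts $s<1$. ∎

**Remark.** Suppose $\delta_i\to0$, and a random element lies with probability at least $q$ in a union of $O(\delta_i^{-s})$ balls of radius $\delta_i$. Then it lies with probability at least $q$ in a set of Hausdorff dimension at most $s$. Indeed, pass to a subsequence with $\delta_i\le2^{-i}$ and take the points covered infinitely often.

*Proof (Theorem 2).* A set of pasts of positive probability meets some $D(B,M)$ in positive probability. Also, $\int_B|p_y-p_{y'}|\le2\|\nu_y-\nu_{y'}\|$. By (F1) and Lemma 3, the corresponding states have dimension at least one. The Remark then gives the lower bound for $N_q$.

For the upper bound, Egorov's theorem makes the two exponential estimates in (F4) uniform on a set of pasts of probability at least $q$. For fixed large $n$, the distinct intervals $I_{y^n}$ arising from this set are disjoint, lie in a fixed bounded interval, and have length $e^{-\chi n+o(n)}$. There are therefore at most $e^{\chi n+o(n)}$ of them.

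The itinerary laws of the measures $\lambda_{y^n}$ approximate all the corresponding states to within $e^{-\chi n+o(n)}$. So these states have upper box dimension at most one, which bounds $N_q$. Taking a countable union as $q\to1$ gives the upper bound on Hausdorff dimension. ∎

### C. Generator ε-machines converge at most polynomially

Let a generator ε-machine have stationary word probabilities $\mathbb Q(w)$. When it is used to predict $\mathcal P$, its excess logarithmic loss per symbol is the relative entropy rate

$$
\mathsf D=\liminf_{n\to\infty}\frac1n\sum_{|w|=n}\mathbb P(w)\log\frac{\mathbb P(w)}{\mathbb Q(w)}.
$$

**Theorem 3.** *For every $\beta>2$ and all sufficiently large $N$, every generator ε-machine with at most $N$ states has $\mathsf D\ge N^{-\beta}$.*

Write $\|\cdot\|_L$ for total variation on the first $L$ symbols. Put $\Delta(y)=\min_\sigma\|\mathbf P(\cdot\mid y)-\mathbf P_\sigma\|_L$.

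**Lemma 4.** *For every $L\ge1$, $\mathbb E[\Delta^2]\le L\,\mathsf D$.*

*Proof.* We may assume $\mathsf D<\infty$. Let $V=X_0\ldots X_{mL-1}$, and let $\Delta_j$ be the value of $\Delta$ at time $jL$.

Any two laws on words of length $L$ satisfy $\sum_v\sqrt{P(v)Q(v)}\le e^{-\|P-Q\|^2/2}$. By unifilarity, the initial state and the preceding blocks determine the machine's law for the next block. Conditioning one block at a time gives, for each initial state $\sigma$,

$$
\mathbb E\Big[\sqrt{\mathbf P_\sigma(V)/\mathbf P(V\mid y)}\ \exp\Big(\tfrac12\sum_{j<m}\Delta_j^2\Big)\Big]\le1.
$$

Since $\sqrt{\mathbb Q(V)}\le\sum_\sigma\sqrt{\mathbf P_\sigma(V)}$, Jensen's inequality yields

$$
\mathbb E\log\frac{\mathbf P(V\mid y)}{\mathbb Q(V)}\ge m\,\mathbb E[\Delta^2]-2\log N.
$$

Replacing $\mathbf P(V\mid y)$ by $\mathbb P(V)$ changes the left side by $H(V)-H(V\mid y)=o(m)$. Relative entropy is nondecreasing in the block length, so $\mathsf D$ can be computed along multiples of $L$. Divide by $m$ and let $m\to\infty$. ∎

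*Proof (Theorem 3).* Suppose that, for infinitely many $N$, some machine with at most $N$ states has $\mathsf D<N^{-\beta}$. Choose $1<\alpha<\beta/2$ and put $L=\lceil(\log N)^2\rceil$. By Lemma 4 and Markov's inequality, $\Delta\le N^{-\alpha}$ with probability tending to one. Assign each past satisfying this bound to a machine state attaining the minimum.

Fix a set $D(B,M)$ of positive probability. Let $B_L$ be the union of the intervals $I_v\subset B$ with $|v|=L$ and $|I_v|\le e^{-\chi L/2}$. By (F4) and stationarity, the intervals $I_v$ longer than this have total $\mu$-measure tending to zero. On $B$, the measure $\mu$ dominates length times $\mathbb P(D(B,M))/M$. Hence $|B\setminus B_L|\to0$.

Let $y,y'\in D(B,M)$ be assigned to the same state, and put $h=p_y-p_{y'}$. On any interval $I\subset B$, we have $\int_I|h|\le|\int_Ih|+|I|^2\sup_B|h'|$. Summing over the intervals of $B_L$ gives

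$$
\int_{B_L}|h|\le4N^{-\alpha}+O(e^{-\chi L/2})=O(N^{-\alpha}).
$$

Choose $\gamma<1$ with $\alpha\gamma>1$. For large $N$, Claim 5 gives $\|h\|_{L^1(B)}=O(N^{-\alpha\gamma})$.

Thus $N$ balls of radius $O(N^{-\alpha\gamma})$ cover the densities of a subset of $D(B,M)$ whose probability is bounded below. By the Remark, a subset of positive probability has dimension at most $1/(\alpha\gamma)<1$. This contradicts Lemma 3. ∎

### D. No finite hidden Markov model suffices

A process with an infinite history machine can still have a finite nonunifilar generator [1, Example 4]. That does not happen here.

**Theorem 4.** *The matrix $(\mathbb P(wv))_{w,v}$ has infinite rank. In particular, no finite hidden Markov model generates $\mathcal P$.*

*Proof.* A finite model has $\mathbb P(wv)=\pi T^{(w)}T^{(v)}\mathbf 1$, so the first assertion implies the second.

Suppose the rank is finite. The measures $\mu_w=f^{|w|}_*(\mu|_{I_w})$ satisfy $\mu_w\le\mu$ and $\mu_w(I_v)=\mathbb P(wv)$. By Claim 1 they span a finite-dimensional space $\mathcal H$. This space is invariant under each map $\nu\mapsto f^{|w|}_*(\nu|_{I_w})$. Being weakly closed, it contains $\nu_y$ for almost every $y$.

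Choose a bounded open interval $B$ and a compact interval $B_0\subset B$ such that $A=\{\overline B\subset J_y,\ x_0\in B_0\}$ has positive probability. Call a word $w$ *returning* if $g_w$ maps $\overline B$ into $B$ with $|g_w'|\le1/2$. By recurrence and (F4), almost every orbit in $A$ has $y^n$ returning for infinitely many $n$.

Let $\mathcal U$ be the space of real analytic functions $h$ on $B$ such that $h'\,dx$ is the restriction of an element of $\mathcal H$. It is finite-dimensional and contains the constants and some $\Phi_y$ with $\Phi_y'>0$ on $B$. It is invariant under $h\mapsto h\circ g_w$ for every returning $w$.

Fix a returning word $w$. Let $p$ be the fixed point of $g_w$ in $B$, and put $\lambda=g_w'(p)$. The Koenigs linearizer

$$
\varphi_w=\lim_{j\to\infty}\lambda^{-j}(g_w^j-p)
$$

is analytic on $B$, with $\varphi_w'(p)=1$ and $\varphi_w\circ g_w=\lambda\varphi_w$. It has three further properties.

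1. *It is a chart for $\ldots www$.* Apply Claim 3 to the periodic orbit of $p$. Letting $j\to\infty$ in $f^{j|w|}(g_w^j(x))=x$ gives $\psi_0\circ\varphi_w=\mathrm{id}$. So $\varphi_w(B)$ lies in the interval $K$ of that claim, which gives the condition on laps.
2. *It belongs to $\mathcal U$.* It is the pointwise limit of the functions $(\Phi_y\circ g_w^j-\Phi_y(p))/(\lambda^j\Phi_y'(p))$, all of which belong to $\mathcal U$.
3. *Every $h\in\mathcal U$ is a polynomial in $\varphi_w$.* Near $p$, write $h=\sum_kb_k\varphi_w^k$. Composition with $g_w$ multiplies $b_k$ by $\lambda^k$. On $\mathcal U$ this operator satisfies a nonzero polynomial $R$, so $b_kR(\lambda^k)=0$ for all $k$. Only finitely many $b_k$ can be nonzero.

For any two returning words, each linearizer is therefore a polynomial in the other. Both polynomials must have degree one. By Lemma 2, all returning words define the same periodic past.

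Almost every orbit in $A$ then has this one past. This is impossible, since single pasts have probability zero. ∎

## V. Conclusion

For a chaotic polynomial, predictive equivalence either identifies almost all pasts or separates almost all pasts. The first case occurs exactly for Chebyshev polynomials. In the second, the finite-state equivalence of [1] never applies, even when the support is sofic. Finite machines reconstructed from such systems are necessarily approximations, and Theorem 3 limits their accuracy.

We have not shown that the exponent $2$ in Theorem 3 is attained. An upper bound would require estimates on rare pasts, which Theorem 2 does not need. Our proofs also use the partition into laps, and they leave open what happens for nongenerating partitions.

## Appendix A: Itineraries and Conditional Laws

**Claim 1.** *The forward itinerary is injective on a Borel set $Y$ with $\mu(Y)=1$. Finite signed measures on $Y$ are determined by their values on the sets $I_v$, and (F1) holds.*

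*Proof.* The itinerary is defined outside a countable set, and its fibers are intervals. Only countably many fibers are nondegenerate.

Suppose a fiber $H$ has positive measure. By recurrence its itinerary is periodic, say of period $n$. Then $f^{2n}$ is an increasing self-map of $H$, and its recurrent points are its finitely many fixed points. This contradicts Poincaré recurrence, since $\mu$ has no atoms. Removing the nondegenerate fibers gives $Y$.

An injective Borel map is a Borel isomorphism onto its image. So the sets $I_v$ determine measures on $Y$, and the itinerary map preserves total variation between such measures. Almost every $\nu_y$ is carried by $Y$.

Finally, martingale convergence shows that, almost surely, $\mathbb P(v\mid y^n)\to\nu_y(I_v)$ for all $v$. It also shows that the conditional law of $x_0$ given $y^n$ converges weakly to $\nu_y$. ∎

**Claim 2.** *(F2) holds.*

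*Proof.* The estimate for $a_n$ is the ergodic theorem for $\log|f'|$. A change of variables gives

$$
\mathbb P(y^n\mid x_0)=|a_n|\,\rho(x_{-n})/\rho(x_0).
$$

The function $\log\mathbb P(y^1\mid x_0)$ is integrable, since the alphabet is finite. Taking $n=1$ shows that $\log\rho(x_{-1})-\log\rho(x_0)$ is integrable. By the ergodic theorem, $n^{-1}\log\rho(x_{-n})$ converges almost surely. By stationarity it tends to zero in probability, so the limit is zero. ∎

## Appendix B: Construction of Towers

**Claim 3.** *Let $(x_{-n})_{n\ge0}$ be a bounded real backward orbit avoiding the critical points, with past $y$. Suppose $|a_n|=e^{-cn+o(n)}$ for some $c>0$. Then the limits*

$$
\psi_m(z)=\lim_{n\to\infty}f^{n-m}(x_{-n}+a_nz)
$$

*exist locally uniformly on $\mathbb C$ and form a tower. They satisfy*

$$
\psi_m=x_{-m}+a_mG_m,\qquad G_m(0)=0,\quad G_m'(0)=1,\quad |G_m'-1|\le e^{-cm+o(m)}, \tag{4}
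$$

*uniformly on each bounded set. If $K$ is the component of $\{z\in\mathbb R:\psi_0'(z)\ne0\}$ containing $0$, then $\psi_m(K)\subset I_{y^m}$ for all $m\ge1$.*

*Proof.* Put

$$
F_n(z)=\frac{f(x_{-n}+a_nz)-x_{-n+1}}{a_{n-1}}.
$$

This polynomial has constant term $0$ and linear coefficient $1$. Its other coefficients are $O(\theta^n)$ for any fixed $\theta\in(e^{-c},1)$. On the disk $|z|\le R+1$, we therefore have $|F_n(z)-z|\le C\theta^n$ and $|F_n'(z)-1|\le C\theta^n$.

Take $m$ with $C\sum_{n>m}\theta^n\le1$, and set $G_{m,n}=F_{m+1}\circ\cdots\circ F_n$. For $|z|\le R$, all intermediate points in this composition stay in the larger disk. Hence

$$
|G_{m,n+1}(z)-G_{m,n}(z)|\le C\theta^{n+1}\prod_{j>m}(1+C\theta^j).
$$

So $G_{m,n}$ converges to a function $G_m=z+O(\theta^m)$. Cauchy's estimate gives the bound on $G_m'$. Convergence for smaller $m$ follows by composing with finitely many $F_j$. Since $f^{n-m}(x_{-n}+a_nz)=x_{-m}+a_mG_{m,n}(z)$, we obtain the tower and (4).

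The functions $\psi_m$ are real on $\mathbb R$, and $\psi_0'=((f^m)'\circ\psi_m)\,\psi_m'$. So $(f^m)'$ has no zero on the interval $\psi_m(K)$. This interval contains $x_{-m}$ and therefore lies in $I_{y^m}$. ∎

**Claim 4.** *For almost every orbit, $K$ is bounded, $\nu_y$ is the image under $\psi_0$ of the uniform law on $K$, and $I_{y^n}=\psi_n(K)$ for all large $n$. Consequently, (F3) and (F4) hold.*

*Proof.* By Lebesgue differentiation and Egorov's theorem, there is a set $S$ with $\mu(S)>0$ on which $\rho>0$ and

$$
\frac1{r}\int_{x-r}^{x+r}\Big|\frac{\rho(t)}{\rho(x)}-1\Big|\,dt\to0\qquad(r\to0)
$$

uniformly. Almost surely, $x_{-n}\in S$ for infinitely many $n$. Restrict to these $n$.

Let $Z$ range over the Borel subsets of a fixed bounded subinterval of $K$. Since $f^n$ is injective on $I_{y^n}$, Claim 3 and the choice of $S$ give, uniformly in $Z$,

$$
\mathbb P(x_0\in\psi_0(Z)\mid y^n)=\frac{\mu(\psi_n(Z))}{\mu(I_{y^n})}=c_n(|Z|+o(1)),\qquad c_n=\frac{\rho(x_{-n})|a_n|}{\mu(I_{y^n})}. \tag{5}
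$$

The left side is at most one, so the $c_n$ are bounded. Pass to a subsequence with $c_n\to c_*$. By the weak convergence in Claim 1, the restriction of $\nu_y$ to the open interval $\psi_0(K)$ is $c_*$ times the image of length on $K$. Almost surely $x_0$ belongs to the support of $\nu_y$, so $c_*>0$. It follows that $K$ is bounded.

Both endpoints of $K$ are zeros of $\psi_0'$. For large $n$ they are not zeros of $\psi_n'$, by (4). Their images under $\psi_n$ are thus zeros of $(f^n)'$, which proves $\psi_n(K)=I_{y^n}$. Taking $Z=K$ in (5) gives $c_*|K|=1$. Hence $\nu_y$ is the stated image of the uniform law.

Put $J_y=\psi_0(K)$. On this interval $\Phi_y$ is an affine function of $(\psi_0|_K)^{-1}$, so an affine reparametrization of the tower proves (F3).

By (4), $|I_{y^n}|=|a_n||K|(1+o(1))$. Also by (4), the image under $\psi_n$ of the uniform law on $K$ is within $e^{-\chi n+o(n)}$ of the uniform law on $I_{y^n}$. Applying $f^n$ gives the bound on $\|\nu_y-\lambda_{y^n}\|$. Finally, $g_{y^n}=\psi_n\circ(\psi_0|_K)^{-1}$ on $J_y$, which gives the rest of (F4). ∎

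## Appendix C: An Interpolation Inequality

We use three classical facts about a nondegenerate compact interval $B$ [21, 22].

- *Bernstein.* Functions holomorphic and uniformly bounded on a fixed complex neighborhood of $B$ can be approximated in $C^j(B)$, by polynomials of degree at most $n$, with error $O(e^{-cn})$. Here $c>0$ depends only on $B$ and the neighborhood.
- *Markov.* A polynomial $P$ of degree at most $n$ satisfies $\sup_B|P'|\le(2n^2/|B|)\sup_B|P|$.
- *Remez.* If such a polynomial is real and $S\subset B$ has positive length, then $\sup_B|P|\le T_n(2|B|/|S|-1)\sup_S|P|$.

**Claim 5.** *Given $B$, $M$, $j$ and $0<\gamma<1$, there are $C,\eta>0$ with the following property. If $h=p_y-p_{y'}$ with $y,y'\in D(B,M)$, and $B'\subset B$ is a Borel set with $|B\setminus B'|\le\eta$, then*

$$
\|h\|_{C^j(B)}\le C\Big(\int_{B'}|h|\Big)^\gamma.
$$

*Proof.* The bounds defining $D(B,M)$ extend $h$ holomorphically, with a uniform bound, to a fixed neighborhood of $B$. Let $P_n$ be real polynomials approximating $h$ as in Bernstein's theorem.

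Put $\iota=\int_{B'}|h|$. We may assume $0<\iota<1$. Outside a subset of $B$ of length at most $2\eta$, we have $|h|\le\iota/\eta$. Applying the Remez and Markov inequalities to $P_n$ gives

$$
\|h\|_{C^j(B)}\le Ce^{\kappa n}(\iota+e^{-cn}),
$$

where $\kappa>0$ can be made arbitrarily small by decreasing $\eta$, and $C$ is independent of $h$, $B'$ and $n$. Choose $\eta$ so that $\kappa\le c(1-\gamma)$, and take $n=\lceil c^{-1}\log(1/\iota)\rceil$. ∎
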